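\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{assumpt}[theo]{Assumption}
\newtheorem{rmk}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tD}{\tilde\Delta}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Necessary and Sufficient Step-size Conditions for Decentralized Stochastic Subgradient-type Methods with Communication Compression}
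\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the framework of Zhang, Xiao and Liu for nonsmooth nonconvex decentralized optimization with compressed communication. Their convergence theorem requires a learning rate $\eta_k$, a consensus step-size $\theta_k$ and a compression step-size $\gamma_k$ that are all $o(1/\log k)$. We replace its step-size conditions by necessary and sufficient ones. For unbiased compression, the characterization covers arbitrary schedules. For monotone schedules and $2\le p\le\infty$, bounded runs converge almost surely for all compression operators that are contractive in $L^p$ if and only if $\eta_k\log k$, $\eta_k/\theta_k$ and $\theta_k/\gamma_k$ tend to zero and $\{\eta_k\theta_k/\gamma_k\}\in\ell^p$. For a fixed contraction factor, a small ratio $\theta_k/\gamma_k$ suffices. This covers CHOCO-SGD with constant consensus parameters on nonsmooth neural networks. The case $p=2$ shows that the earlier theorem needs an additional hypothesis on the operator. Under that hypothesis, we recover it with weaker step-size conditions.
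\end{abstract}

\section{Introduction}

We study $d\ge2$ agents, placed on the nodes of a connected undirected graph $\mathtt G=(\mathtt V,\mathtt E)$, that cooperate to solve
\begin{equation}\tag{DOP}\label{DOP}
\min_{x_1,\dots,x_d\in\R^n}\ \sum_{i=1}^d f_i(x_i)\qquad\text{s.t.}\quad x_i=x_j\quad\text{for all }(i,j)\in\mathtt E .
\end{equation}
Each $f_i$ is locally Lipschitz and need not be convex, smooth or Clarke regular. Agent $i$ sees only stochastic generalized gradients of $f_i$, and all of its messages are compressed.

One family of methods sends an unbiased compression of the local variable and damps the resulting noise by a small consensus step-size \cite{RMHP,DMR}. A second family sends a contractive compression of the difference between the variable and a public copy of it. It includes CHOCO-SGD \cite{KSJ,KLSJ} and BEER \cite{BEER}, which use constant consensus parameters. Zhang, You and Xie \cite{ZYX} showed that the underlying gossip scheme is stable for a step-size independent of the spectral gap. These analyses treat convex or smooth objectives.

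ReLU networks fall outside both classes. Stochastic subgradient methods for them are analyzed through differential inclusions and conservative fields \cite{BHS,DDKL,BP}, also in the decentralized setting \cite{ZXL24}. Zhang, Xiao and Liu \cite{ZXL} extended this approach to compressed communication. Their main result \cite[Theorem 3.14]{ZXL} is the strongest that we know of in this setting. It asserts that bounded iterates reach consensus and approach the stable set of the inclusion, provided that $\sum_k\eta_k=\infty$ and
\begin{equation}\label{old}
\frac{\eta_k}{\theta_k}\to0,\qquad \theta_k\log k\to0,\qquad \frac{\theta_k^2}{\eta_k}\log k\to0,\qquad \frac{\theta_k}{\gamma_k}\to0,\qquad \gamma_k\log k\to0 .
\end{equation}
These conditions exclude the constant parameters of CHOCO-SGD and BEER, and they exclude skipped communication rounds. We determine which step-size conditions are really needed. Table \ref{tab} summarizes the answer.

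\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Compression operators & Schedules & Necessary and sufficient condition\\ \hline
Unbiased & All & \eqref{S}; $\{\eta_k\}$ and $\{\theta_k\}$ negligible\\ \hline
$(\infty,\sigma)$-contractive & All with \eqref{T} & \eqref{S}; $\{\eta_k\}$ negligible\\ \hline
$(p,\sigma)$-contractive & Monotone with \eqref{T} & $\eta_k\log k\to0$, $\eta_k/\theta_k\to0$, $\{\eta_k\theta_k/\gamma_k\}\in\ell^p$\\ \hline
$(p,\sigma)$-contractive, all $\sigma$ & Monotone & The preceding line and $\theta_k/\gamma_k\to0$\\ \hline
\end{tabular}
\caption{The conditions of Theorem \ref{thm:exact}, defined in Section \ref{sec:basic}. Condition \eqref{S} is an averaged form of $\eta_k/\theta_k\to0$, and \eqref{T} bounds $\theta_k/\gamma_k$ by a constant.}
\label{tab}
\end{table}

\subsection{The general framework}

Let $W$ be a mixing matrix and $L=I_d-W$. The columns of $Z_k=[z_{1,k},\dots,z_{d,k}]\in\R^{m\times d}$ hold the variables of the agents, including auxiliary ones such as momentum. Write $G_k=H_k+\Xi_{k+1}$ for the sum of the update direction and its evaluation noise. A random operator $C(\cdot,\omega)$ acts on each column. The two schemes of \cite{ZXL} are
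\begin{equation}\tag{DESC-Unb}\label{unb}
Z_{k+1}=Z_k-\theta_kZ_kL+\theta_k\big(C(Z_k,\omega_{k+1})-Z_k\big)(W-\Diag W)-\eta_kG_k
\end{equation}
for unbiased compression, and
\begin{equation}\tag{DESC-Con}\label{con}
\hat Z_{k+1}=\hat Z_k+\gamma_kC(Z_k-\hat Z_k,\omega_{k+1}),\qquad
Z_{k+1}=Z_k-\theta_k\hat Z_{k+1}L-\eta_kG_k
\end{equation}
for contractive compression.

\subsection{Contributions}

\begin{itemize}
\item \textbf{Characterization.} Theorem \ref{thm:main} proves the conclusion of \cite[Theorem 3.14]{ZXL} under the conditions of Table \ref{tab}. Theorem \ref{thm:exact} shows that they are necessary on every network. For contractive compression, neither $\theta_k$ nor $\gamma_k$ has to vanish. The moments of the operator enter through the summability of $\eta_k\theta_k/\gamma_k$.

\item \textbf{Correction.} Conditions \eqref{old} do not imply $\{\eta_k\theta_k/\gamma_k\}\in\ell^2$. Hence the contractive part of the earlier theorem fails under the second-moment assumption with which it is stated. We prove it for operators that are bounded on the unit ball, which include all contractive examples in \cite{ZXL}. We do so without the condition on $\theta_k^2/\eta_k$ and without $\theta_k/\gamma_k\to0$.

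\item \textbf{Applications.} We obtain convergence of CHOCO-SGD and BEER with constant consensus parameters on nonsmooth definable problems. For CHOCO-SGD with bounded loss subgradients and weight decay, no boundedness assumption on the iterates is needed. We also show that Random-$k$ can diverge with parameters for which Top-$k$ converges.
\end{itemize}

\subsection{Organization}

Section \ref{sec:pre} collects notation and known results. Section \ref{sec:main} proves the sufficiency and then the necessity of our conditions. Section \ref{sec:app} treats concrete methods, and Section \ref{sec:end} concludes. Two technical lemmas are proved in the appendix.

\section{Preliminary}\label{sec:pre}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\ind$ for an indicator and $x_+=\max\{x,0\}$. Given a filtration $\{\F_k\}$, put $\E_k=\E[\,\cdot\mid\F_k]$. The $L^p$ norm of $\|X\|$ is $\|X\|_p$, and its conditional version given $\F_k$ is $\|X\|_{p,k}$. The letters $c\in(0,1]$ and $K<\infty$ denote constants that are independent of $k$ and may change between lines.

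A \emph{schedule} consists of deterministic numbers $\eta_k\in(0,1]$ and $\theta_k,\gamma_k\in[0,1]$ with $\eta_k\to0$ and $\sum_k\eta_k=\sum_k\theta_k=\infty$. It is \emph{monotone} if
\[
\gamma_k,\qquad r_k:=\theta_k/\gamma_k,\qquad \eta_k/\theta_k
\]
are positive and nonincreasing. Set
\[
t_k=\sum_{j<k}\eta_j,\qquad I(t,T)=\{k: t\le t_k<t+T\},\qquad I_j=I(j,1).
\]
Then $t_k\le k$, $\sum_{k\in I_j}\eta_k\le2$, and $\sum_{k\in I(t,T)}\eta_k\to T$ as $t\to\infty$.

\subsection{Mixing matrix}

As in \cite{ZXL}, $W$ is symmetric and doubly stochastic, and $W_{ij}>0$ exactly when $i=j$ or $(i,j)\in\mathtt E$. The kernel of $L$ is spanned by the all-ones vector $\one$. Its smallest and largest positive eigenvalues satisfy $0<\rho\le\mu<2$. Put $P_\perp=I_d-\one\one^\top/d$. For our examples, we fix a unit vector $u$ with
\[
Lu=\lambda u,\qquad \lambda>0,\qquad u_1>0 .
\]
It exists because the first coordinate vector is not a multiple of $\one$.

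\subsection{Set-valued mapping and conservative field}

For $\Phi:\R^m\rightrightarrows\R^m$, let $\Phi^\delta(z)=\{v+e: v\in\Phi(z'),\ \|z'-z\|\le\delta,\ \|e\|\le\delta\}$. All set-valued mappings below have nonempty values.

A locally bounded, graph-closed mapping $\D$ is a \emph{conservative field} for a locally Lipschitz function $f$ if, along every absolutely continuous curve and for almost every $t$, one has $\frac{d}{dt}f(x(t))=\langle v,\dot x(t)\rangle$ for all $v\in\D(x(t))$. Conservativity is preserved by sums and convex hulls. If $f$ and $\D$ are definable in an o-minimal structure, then $f$ takes finitely many values on $\{x:0\in\D(x)\}$. These facts are from \cite{BP}.

\subsection{Stochastic approximation and differential inclusion}

A continuous $\psi$ is a \emph{Lyapunov function} for $\dot z\in-\Phi(z)$ with closed \emph{stable set} $\A$ if every solution satisfies $\psi(z(t))\le\psi(z(0))$ for $t>0$, strictly when $z(0)\notin\A$. A sequence $\{U_{k+1}\}$ satisfies the \emph{Kushner--Clark condition} if, for every $T>0$,
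\begin{equation}\tag{KC}\label{KC}
\lim_{t\to\infty}\ \max\Big\{\Big\|\sum_{k\in J}U_{k+1}\Big\|: J\subseteq I(t,T)\text{ an interval of integers}\Big\}=0 .
\end{equation}
It suffices to check this on the blocks $I_j$, since $I(t,T)$ meets at most $T+2$ of them.

\begin{lem}[{\cite[Theorem 3.6, Proposition 3.27]{BHS}; cf.\ \cite[Lemma 2.14]{ZXL}}]\label{lem:bhs}
Let $\Phi$ be locally bounded, graph-closed and convex-valued. Let $\psi$ be a Lyapunov function for $\dot z\in-\Phi(z)$ with stable set $\A$, and let $\psi(\A)$ be finite. Suppose a bounded sequence satisfies $z_{k+1}\in z_k-\eta_k\Phi^{\delta_k}(z_k)+U_{k+1}$, where $\delta_k\to0$ and \eqref{KC} holds. Then $\dist(z_k,\A)\to0$ and $\psi(z_k)$ converges.
\end{lem}

For a finite real sequence $a$ and $s>0$, define
\[
\mathsf K(a,s)=\min\Big\{\sum_k|a'_k|+s\|a''\|:\ a=a'+a''\Big\}.
\]

\begin{lem}[Montgomery-Smith \cite{MS}]\label{lem:ms}
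There is a universal $A\ge1$ such that, for independent uniform signs $\xi_k$ and all $a$ and $s$,
\[
\Pb\Big(\sum_ka_k\xi_k\ge\mathsf K(a,s)/A\Big)\ge A^{-1}e^{-As^2}.
\]
\end{lem}

We also use the Robbins--Siegmund theorem \cite{RS}: if $X_k,e_k\ge0$ are adapted, $\E_kX_{k+1}\le X_k+e_k$ and $\sum_ke_k<\infty$ almost surely, then $X_k$ converges almost surely.

\section{Convergence Guarantees for the General Framework}\label{sec:main}

\subsection{Basic assumptions}\label{sec:basic}

The initial data are $\F_0$-measurable. The draws $\omega_{k+1}$ are identically distributed, $\F_{k+1}$-measurable and independent of $\F_k$, and $C$ is jointly measurable. Our sufficiency proofs apply equally when the agents use separate draws. The first assumption is \cite[Assumption 3.1(1)--(3)]{ZXL}, localized to the event
\[
\Omega_b=\{\sup\nolimits_k\|Z_k\|<\infty\}.
\]

\begin{assumpt}\label{ass}\mbox{}
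\begin{enumerate}
\item[(1)] $H_k$ is $\F_k$-measurable. There are locally bounded, graph-closed mappings $\Phi_i$ and possibly random $\epsilon_k\ge0$, with $\epsilon_k\to0$ on $\Omega_b$, such that
$\frac1dH_k\one\in\conv\big(\frac1d\sum_i\Phi_i^{\epsilon_k}(z_{i,k})\big)$.
\item[(2)] For $\Phi=\conv(\frac1d\sum_i\Phi_i)$, the inclusion $\dot z\in-\Phi(z)$ has a locally Lipschitz Lyapunov function $\psi$ with stable set $\A$, and $\psi(\A)$ is finite.
\item[(3)] $\Xi_{k+1}$ is $\F_{k+1}$-measurable and $\E_k\Xi_{k+1}=0$. Moreover, $\|H_k\|+\|\Xi_{k+1}\|\le B_k$, where $B_k$ is $\F_k$-measurable and $\sup_kB_k<\infty$ on $\Omega_b$.
\end{enumerate}
\end{assumpt}

\begin{defin}
The operator $C$ is \emph{unbiased} if, for some $\beta$ and all $x$, $\E C(x,\omega)=x$ and $\|C(x,\omega)\|\le\beta\|x\|$ almost surely. For $p\in[2,\infty]$ and $\sigma\in(0,1)$, it is \emph{$(p,\sigma)$-contractive} if $\|C(x,\omega)-x\|_p\le\sigma\|x\|$ for all $x$.
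\end{defin}

The unbiased class and the class with $p=2$ are those of \cite[Assumptions 3.2 and 3.4]{ZXL}. Consider sparsifiers that keep a fraction $\alpha<1$ of the coordinates. Top-$k$ is $(\infty,\sqrt{1-\alpha})$-contractive. The error of Random-$k$ has norm at most $\|x\|$ and second moment $(1-\alpha)\|x\|^2$. Hence Random-$k$ is $(p,(1-\alpha)^{1/p})$-contractive for every finite $p$.

We use three kinds of step-size conditions. The first says that mixing outpaces descent on average:
\begin{equation}\tag{S}\label{S}
\lim_{t\to\infty}\sum_{k\in I(t,T)}\theta_k=\infty\qquad\text{for every }T>0 .
\end{equation}
It follows from $\eta_k/\theta_k\to0$, and the two are equivalent for monotone schedules. The second concerns only \eqref{con}:
\begin{equation}\tag{T}\label{T}
\text{for some }\kappa\in(0,1),\qquad \mu\theta_k\le\kappa(1-\sigma)\gamma_k\quad\text{for all large }k .
\end{equation}
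It holds for every $\sigma$ if $\theta_k/\gamma_k\to0$. The third controls noise.

\begin{defin}
Given $a_k\ge0$, put $\mathsf K_j(s)=\mathsf K((a_k)_{k\in I_j},s)$. The sequence $\{a_k\}$ is \emph{negligible} if there are $s_j>0$ with $\sum_je^{-s_j^2}<\infty$ and $\mathsf K_j(s_j)\to0$.
\end{defin}

The next lemma, proved in Appendix \ref{app:neg}, explains this notion and gives a simple test for it. It refines the classical $o(1/\log k)$ criterion \cite{Ben}. That \eqref{KC} is also necessary in classical stochastic approximation is shown in \cite{WCK}.

\begin{lem}\label{lem:neg}\mbox{}
\begin{enumerate}
\item[(1)] Let $\{a_k\}$ be negligible. Then $\sum_{k\in I_j}a_k^2\to0$. If $\xi_{k+1}$ are martingale differences with $\|\xi_{k+1}\|\le b_k$ for $\F_k$-measurable $b_k$, then $\{a_k\xi_{k+1}\}$ satisfies \eqref{KC} almost surely on $\{\sup_kb_k<\infty\}$.
\item[(2)] If $\sum_{k\in I_j}a_k\xi_{k+1}\to0$ almost surely for independent uniform signs $\xi_k$, then $\{a_k\}$ is negligible.
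\item[(3)] If $(a_k^2/\eta_k)\log t_k\to0$, then $\{a_k\}$ is negligible. The converse holds if $\eta_k=O(a_k)$ and $a_k^2/\eta_k$ is nonincreasing. In particular, a nonincreasing $\{\eta_k\}$ is negligible if and only if $\eta_k\log k\to0$.
\end{enumerate}
\end{lem}

\subsection{Consensus analysis}

Let $Y_k=Z_kP_\perp$ be the consensus error. We need three scalar facts, proved in Appendix \ref{app:scalar}.

\begin{lem}\label{lem:scalar}
Let $x_k\ge0$ and $2\le p<\infty$.
\begin{enumerate}
\item[(1)] Suppose \eqref{S} holds, $\{U_{k+1}\}$ satisfies \eqref{KC}, and $x_{k+1}\le(1-c\theta_k)x_k+K\eta_k+U_{k+1}$ for large $k$. Then $x_k\to0$.
\item[(2)] Suppose $x_{k+1}\le(1-g_k)x_k+e_k$, where $e_k\ge0$, and $g_k\in(0,1]$ and $r_k>0$ are nonincreasing. If $\{r_ke_k\}\in\ell^p$, then $\{r_kg_kx_k\}\in\ell^p$.
\item[(3)] Given $c$ and $K$, there is $K'$ such that $\E(x-cq+M)_+^p\le x^p+K'q^p$ whenever $x,q\ge0$, $\E M=0$ and $\|M\|_p\le Kq$.
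\end{enumerate}
\end{lem}

\begin{prop}[Consensus: unbiased compression]\label{prop:unb}
Suppose Assumption \ref{ass} and \eqref{S} hold, $C$ is unbiased, and $\{\theta_k\}$ is negligible. Then the iterates of \eqref{unb} satisfy $Y_k\to0$ almost surely on $\Omega_b$.
\end{prop}

\begin{proof}
The matrices $\Upsilon_{k+1}=(C(Z_k,\omega_{k+1})-Z_k)(W-\Diag W)$ are martingale differences with $\|\Upsilon_{k+1}\|\le K\|Z_k\|$. With $Y_k'=Y_k(I_d-\theta_kL)$, we have
\[
Y_{k+1}=Y'_k+(\theta_k\Upsilon_{k+1}-\eta_kG_k)P_\perp .
\]
Lemma \ref{lem:neg}(1) gives $\theta_k\to0$, so $\|Y_k'\|^2\le(1-\rho\theta_k)\|Y_k\|^2$ for large $k$. On $\Omega_b$, with a finite random $K$,
\[
\|Y_{k+1}\|^2\le(1-\rho\theta_k)\|Y_k\|^2+K\eta_k+2\theta_k\langle Y_k',\Upsilon_{k+1}\rangle+K\theta_k^2 .
\]
The last two terms satisfy \eqref{KC} by Lemma \ref{lem:neg}(1). Lemma \ref{lem:scalar}(1) completes the proof.
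\end{proof}

We turn to \eqref{con} with a $(p,\sigma)$-contractive operator. Put $g_k=(1-\sigma)\gamma_k$ and
\[
\Delta_k=Z_k-\hat Z_k,\qquad S_{k+1}=C(\Delta_k,\omega_{k+1})-\Delta_k,\qquad \tD_k=(1-\gamma_k)\Delta_k-\gamma_kS_{k+1}.
\]
Since $\tD_k=Z_k-\hat Z_{k+1}$, the scheme gives
\begin{equation}\label{rec}
\begin{aligned}
Y_{k+1}&=Y_k-\theta_k(Y_k-\tD_k)L-\eta_kG_kP_\perp,\\
\Delta_{k+1}&=\tD_k-\theta_k(Y_k-\tD_k)L-\eta_kG_k .
\end{aligned}
\end{equation}
Minkowski's inequality in $L^{p/2}$, applied to the squared column norms, yields the first bound in
\begin{equation}\label{contr}
\|S_{k+1}\|_{p,k}\le\sigma\|\Delta_k\|,\qquad \|\tD_k\|_{p,k}\le(1-g_k)\|\Delta_k\|,
\end{equation}
and the second follows from it. Let $N_k=(\|Y_k\|^2+\|\Delta_k\|^2)^{1/2}$. Let $N_k^\circ$ be the value that $N_{k+1}$ takes when $G_k$ is replaced by zero in \eqref{rec}.

Energies of this kind come from \cite{KSJ}. The next lemma is a variant of \cite[Theorem 1]{ZYX}, which treats $p=2$, $\gamma_k=1$ and constant $\theta_k$.

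\begin{lem}\label{lem:energy}
Under \eqref{T}, there is $c>0$ such that, at every $k$ where the inequality in \eqref{T} holds,
\begin{equation}\label{energy}
N_{k+1}\le N_k^\circ+2\eta_k\|G_k\|,\qquad
\|N_k^\circ\|_{p,k}\le(1-c\theta_k)N_k-c\gamma_k\frac{\|\Delta_k\|^2}{N_k},
\end{equation}
with $0/0=0$. Moreover, $M_{k+1}=N_k^\circ-\E_kN_k^\circ$ satisfies
\begin{equation}\label{Mbound}
|M_{k+1}|\le3\gamma_k\big(\|S_{k+1}\|+\E_k\|S_{k+1}\|\big).
\end{equation}
\end{lem}

\begin{proof}
The first bound is the triangle inequality. Since $\mu\theta_k\le1$, the quantity $N_k^\circ$ is a $3\gamma_k$-Lipschitz function of $S_{k+1}$. This gives \eqref{Mbound}.

If $\gamma_k=0$, then $\theta_k=0$ and $N_k^\circ=N_k$. Otherwise $g=g_k\in(0,1)$. Expand the rows of $Y_k$ and $\tD_k$ in an orthonormal eigenbasis of $\theta_kL$. Let $y,e$ be corresponding coefficients for an eigenvalue $\ell\le\kappa g$. Their contribution to $(N_k^\circ)^2$ is
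\[
(y-\ell(y-e))^2+(e-\ell(y-e))^2=(1-2\ell)y^2+(1+2\ell)e^2+2\ell^2(y-e)^2 .
\]
By $(y-e)^2\le y^2/g+e^2/(1-g)$, this is at most
\[
\big(1-2(1-\kappa)\ell\big)y^2+\Big(1+\frac{2\kappa g}{1-g}\Big)e^2 .
\]
Here either $\ell\ge\rho\theta_k$ or $y=0$. Also,
\[
\Big(1+\frac{2\kappa g}{1-g}\Big)(1-g)^2=(1-\kappa)(1-g)^2+\kappa(1-g^2)\le1-(1-\kappa)g .
\]
Sum over the coefficients, take conditional $L^{p/2}$ norms, and use \eqref{contr} and $g\ge\rho\theta_k$:
\[
\|N_k^\circ\|_{p,k}^2\le N_k^2-(1-\kappa)\big(2\rho\theta_k\|Y_k\|^2+g\|\Delta_k\|^2\big)
\le N_k^2-\frac{1-\kappa}2\big(\rho\theta_kN_k^2+g\|\Delta_k\|^2\big).
\]
The inequality $\sqrt{N^2-b}\le N-b/(2N)$ finishes the proof.
\end{proof}

The fluctuation in \eqref{Mbound} has order $\gamma_k\|\Delta_k\|$. For a sharp result we must reduce it to
\[
q_k:=\theta_k\|\Delta_k\|,
\]
and obtain a negative drift of the same order. We do this with a norm that changes in time.

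\begin{lem}\label{lem:weighted}
Let the schedule be monotone and satisfy \eqref{T}. There are deterministic norms, depending on $k$, whose values $V_k$ at $(Y_k,\Delta_k)$ satisfy, for large $k$,
\begin{gather}
c(\|Y_k\|+r_k\|\Delta_k\|)\le V_k\le K(\|Y_k\|+r_k\|\Delta_k\|),\label{equiv}\\
V_{k+1}\le(1-c\theta_k)V_k-cq_k+K\eta_k\|G_k\|+M'_{k+1}.\label{drift}
\end{gather}
Here $\E_kM'_{k+1}=0$ and $|M'_{k+1}|\le K\theta_k(\|S_{k+1}\|+\E_k\|S_{k+1}\|)$.
\end{lem}

\begin{proof}
If $\inf_kr_k>0$, take $V_k=N_k$ and $M'_{k+1}=M_{k+1}$. The claims follow from Lemma \ref{lem:energy}, because $\theta_kN_k\ge q_k$ and $\gamma_k\le K\theta_k$.

If $r_k\to0$, take $V_k=\|Y_k\|+br_k\|\Delta_k\|$ with $b=8/(1-\sigma)$. By \eqref{rec}, for large $k$,
\begin{align*}
\|Y_{k+1}\|&\le(1-\rho\theta_k)\|Y_k\|+2\theta_k\|\tD_k\|+\eta_k\|G_k\|,\\
\|\Delta_{k+1}\|&\le2\theta_k\|Y_k\|+(1+2\theta_k)\|\tD_k\|+\eta_k\|G_k\|.
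\end{align*}
We have $r_{k+1}\le r_k$ and $2\theta_k=br_kg_k/4$. For large $k$, also $2br_k\le\rho/2$ and $2\theta_k\le g_k/4$. Hence
\[
V_{k+1}\le(1-\rho\theta_k/2)\|Y_k\|+br_k(1+g_k/2)\|\tD_k\|+K\eta_k\|G_k\| .
\]
Insert $\|\tD_k\|\le(1-g_k)\|\Delta_k\|+\gamma_k(\|S_{k+1}\|-\E_k\|S_{k+1}\|)$, and note that
\[
br_k(1+g_k/2)(1-g_k)\le br_k(1-g_k/4)-2\theta_k\le br_k(1-\rho\theta_k/2)-2\theta_k .
\]
This proves \eqref{drift} with $M'_{k+1}=b(1+g_k/2)\theta_k(\|S_{k+1}\|-\E_k\|S_{k+1}\|)$.
\end{proof}

\begin{prop}[Consensus: contractive compression]\label{prop:con}
Suppose Assumption \ref{ass}, \eqref{S} and \eqref{T} hold, and $C$ is $(p,\sigma)$-contractive. Assume one of the following.
\begin{enumerate}
\item[(C1)] $p=\infty$.
\item[(C2)] $p<\infty$, the schedule is monotone, and $\sum_k(\eta_k\theta_k/\gamma_k)^p<\infty$.
\item[(C3)] $\sup_{\|x\|\le1}\|C(x,\omega)\|_\infty<\infty$, $\eta_k/\theta_k\to0$, and $\gamma_k\log k\to0$.
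\end{enumerate}
Then the iterates of \eqref{con} satisfy $Y_k\to0$ almost surely on $\Omega_b$.
\end{prop}

\begin{proof}
Fix $k_0$ beyond which the applicable estimates above hold. For an integer $R$, run the scheme from time $k_0$ with the same draws, with inputs $G_k\ind\{B_k\le R\}$, and with the state at time $k_0$ multiplied by $\ind\{N_{k_0}\le R\}$. On $\Omega_b$, the original run agrees with one of these countably many runs. We may thus assume $\|G_k\|\le R$ and $N_{k_0}\le R$. Then \eqref{energy} gives
\begin{equation}\label{Np}
\|N_{k+1}\|_p\le(1-c\theta_k)\|N_k\|_p+2R\eta_k .
\end{equation}
By Lemma \ref{lem:scalar}(1), $\|N_k\|_p\to0$. This settles (C1).

\emph{Case (C2).} Since $\{r_k\eta_k\}\in\ell^p$, Lemma \ref{lem:scalar}(2) and \eqref{Np} give $\{r_k\theta_k\|N_k\|_p\}\in\ell^p$. By \eqref{rec} and \eqref{contr},
\[
\|\Delta_{k+1}\|_p\le(1-g_k)\|\Delta_k\|_p+4\theta_k\|N_k\|_p+R\eta_k .
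\]
A second application of Lemma \ref{lem:scalar}(2) gives $\{r_kg_k\|\Delta_k\|_p\}\in\ell^p$, that is, $\sum_k\E q_k^p<\infty$.

Fix $\eps>0$ and put $X_k=(V_k-\eps)_+$. As $\eta_k/\theta_k\to0$, the term $K\eta_k\|G_k\|$ in \eqref{drift} is at most $c\theta_k\eps$ for large $k$. Therefore
\[
X_{k+1}\le(X_k-cq_k+M'_{k+1})_+,\qquad \|M'_{k+1}\|_{p,k}\le Kq_k .
\]
Lemma \ref{lem:scalar}(3), applied conditionally, gives $\E_kX_{k+1}^p\le X_k^p+K'q_k^p$. By the Robbins--Siegmund theorem, $X_k$ converges almost surely. Its limit is zero, since $\|X_k\|_p\le K\|N_k\|_p\to0$. Letting $\eps\downarrow0$ along a sequence gives $V_k\to0$, and so $Y_k\to0$.

\emph{Case (C3).} Fatou's lemma gives $\liminf_kN_k=0$ almost surely. On $\{N_k\le1\}$, \eqref{Mbound} yields
\[
|M_{k+1}|\le K\gamma_k,\qquad \E_kM_{k+1}^2\le K^2\gamma_k^2\|\Delta_k\|^2 .
\]
Fix $\eps\in(0,1/3)$. For large $k$ we have $2R\eta_k\le c\theta_k\eps$, and \eqref{energy} shows that
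\[
N_k<\eps\ \Rightarrow\ N_{k+1}\le2\eps,\qquad
\eps\le N_k\le1\ \Rightarrow\ N_{k+1}\le N_k-c\gamma_k\|\Delta_k\|^2+M_{k+1}.
\]
Let $\Lambda_s=\min\{1/K,c/K^2\}/\sup_{k\ge s}\gamma_k$, so that $\Lambda_s/\log s\to\infty$. Since $e^x\le1+x+x^2$ for $|x|\le1$, on $\{N_k\le1\}$ and for $k\ge s$ we get
\[
\E_k\exp(\Lambda_sM_{k+1})\le\exp(\Lambda_sc\gamma_k\|\Delta_k\|^2).
\]
So for large $s$, the process $\exp(\Lambda_sN_k)$, started at $s$ and stopped when $N_k$ leaves $[\eps,3\eps)$, is a supermartingale. The event that $N_s\in[\eps,2\eps]$ and that this exit occurs at the upper end has probability at most $e^{-\eps\Lambda_s}$. These bounds are summable. If $\liminf_kN_k=0$ and $\limsup_kN_k>3\eps$, then infinitely many of these events occur. The Borel--Cantelli lemma therefore gives $\limsup_kN_k\le3\eps$ almost surely, and $\eps$ is arbitrary.
\end{proof}

\subsection{Global convergence and main results}

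\begin{theo}\label{thm:main}
Suppose Assumption \ref{ass} and \eqref{S} hold, and $\{\eta_k\}$ is negligible. Let $\{Z_k\}$ be generated in one of two ways:
\begin{enumerate}
\item[(a)] by \eqref{unb}, where $C$ is unbiased and $\{\theta_k\}$ is negligible;
\item[(b)] by \eqref{con}, where $C$ is $(p,\sigma)$-contractive and \eqref{T} and one of (C1)--(C3) hold.
\end{enumerate}
Then, almost surely on $\Omega_b$,
\begin{equation}\label{concl}
\dist\big(Z_k,\{z\one^\top:z\in\A\}\big)\to0,
\end{equation}
and the sequences $\{\psi(z_{i,k})\}$, $1\le i\le d$, converge to a common limit.
\end{theo}

\begin{proof}
We work on $\Omega_b$ and discard a null set. Propositions \ref{prop:unb} and \ref{prop:con} give $Y_k\to0$. The averages $\bar z_k=Z_k\one/d$ and $\bar h_k=H_k\one/d$ obey
\[
\bar z_{k+1}=\bar z_k-\eta_k\bar h_k+U_{k+1},\qquad U_{k+1}=(\theta_k\Upsilon_{k+1}-\eta_k\Xi_{k+1})\one/d,
\]
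where $\Upsilon_{k+1}=0$ in case (b). By Lemma \ref{lem:neg}(1), $\{U_{k+1}\}$ satisfies \eqref{KC}.

Consider a subsequence along which the bounded sequence $(\bar z_k,\bar h_k)$ tends to some $(z,h)$. Along it, every $z_{i,k}$ tends to $z$. Fix $\eps>0$. Closedness of the graph and local boundedness imply that $\Phi_i^{\epsilon_k}(z_{i,k})$ eventually lies in the closed $\eps$-neighborhood of $\Phi_i(z)$. The closed $\eps$-neighborhood of $\Phi(z)$ is convex, so it eventually contains $\bar h_k$. Thus $h\in\Phi(z)$.

It follows that the distance $\delta_k$ from $(\bar z_k,\bar h_k)$ to the graph of $\Phi$ tends to zero. Since $\bar h_k\in\Phi^{\delta_k}(\bar z_k)$, Lemma \ref{lem:bhs} applies to $\{\bar z_k\}$. Its conclusions pass to the agents because $Y_k\to0$ and $\psi$ is locally Lipschitz.
\end{proof}

\begin{rmk}
After finitely many initial steps are discarded, \eqref{old} implies \eqref{S}, \eqref{T}, the negligibility of $\{\eta_k\}$ and $\{\theta_k\}$, and the step-size conditions in (C3). So Theorem \ref{thm:main} contains \cite[Theorem 3.14]{ZXL} for unbiased operators and for contractive operators that are bounded on the unit ball. The gain is strict in the unbiased case too. For example, $\eta_k=1/k$ and $\theta_k=1/(\sqrt k\log\log k)$, for large $k$, are covered by Lemma \ref{lem:neg}(3) and violate \eqref{old}.
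\end{rmk}

Fix any mixing matrix $W$. Call a schedule \emph{admissible} for a class of operators if \eqref{concl} holds almost surely in every dimension, for every operator of the class, and for every run of the corresponding scheme that satisfies Assumption \ref{ass} and $\Pb(\Omega_b)=1$.

\begin{theo}\label{thm:exact}
Let $p\in[2,\infty]$ and $\sigma\in(0,1)$.
\begin{enumerate}
\item[(1)] A schedule is admissible for unbiased operators if and only if \eqref{S} holds and $\{\eta_k\}$ and $\{\theta_k\}$ are negligible.
\item[(2)] A schedule with \eqref{T} is admissible for $(\infty,\sigma)$-contractive operators if and only if \eqref{S} holds and $\{\eta_k\}$ is negligible.
\item[(3)] A monotone schedule with \eqref{T} is admissible for $(p,\sigma)$-contractive operators if and only if
\begin{equation}\label{exact}
\eta_k\log k\to0,\qquad \eta_k/\theta_k\to0,\qquad \{\eta_k\theta_k/\gamma_k\}\in\ell^p .
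\end{equation}
\item[(4)] A monotone schedule is admissible for $(p,\sigma')$-contractive operators for all $\sigma'\in(0,1)$ if and only if \eqref{exact} holds and $\theta_k/\gamma_k\to0$.
\end{enumerate}
\end{theo}

The proof occupies the next subsection.

\begin{rmk}
The schedule $\eta_k=(k+1)^{-3/10}$, $\theta_k=(k+1)^{-1/5}$, $\gamma_k=(k+1)^{-1/10}$ meets every step-size requirement of \cite{ZXL}. However, $\eta_k\theta_k/\gamma_k=(k+1)^{-2/5}$ is not square summable. By Theorem \ref{thm:exact}(3), the contractive part of \cite[Theorem 3.14]{ZXL} does not hold for all almost surely bounded runs under a second-moment assumption alone. The proof of \cite[Lemma 3.10]{ZXL} treats the compression errors as bounded, which that assumption does not guarantee.
\end{rmk}

\subsection{Necessity of the step-size conditions}

In the examples below, \emph{trivial data} means $\Phi_i\equiv\{0\}$, $\psi=0$, $\A=\R^m$ and $\Xi_{k+1}=0$. For such data, \eqref{concl} says exactly that $Y_k\to0$.

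\begin{prop}\label{prop:basic}
Admissibility for unbiased operators implies \eqref{S} and the negligibility of $\{\eta_k\}$ and $\{\theta_k\}$. Under \eqref{T}, admissibility for $(p,\sigma)$-contractive operators implies \eqref{S} and the negligibility of $\{\eta_k\}$.
\end{prop}

\begin{proof}
We take $m=1$ and zero initial data. The identity operator belongs to every class.

\emph{Negligibility of $\{\eta_k\}$.} Use the identity operator, $\Phi_i(z)=\{z\}$, $\psi(z)=z^2$, $\A=\{0\}$, $H_k=Z_k$, and $\Xi_{k+1}=\xi_{k+1}\one^\top$ with independent uniform signs $\xi_k$. In both schemes all agents hold the same value, which satisfies $z_{k+1}=(1-\eta_k)z_k-\eta_k\xi_{k+1}\in[-1,1]$. If $z_k\to0$, then summation over $I_j$ gives $\sum_{k\in I_j}\eta_k\xi_{k+1}\to0$. Apply Lemma \ref{lem:neg}(2).

\emph{Negligibility of $\{\theta_k\}$ in \eqref{unb}.} Use $\Phi_i(z)=\{z-1\}$, $\psi(z)=(z-1)^2$, $\A=\{1\}$, $H_k=Z_k-\one^\top$ and $\Xi_{k+1}=0$. For a uniform sign $\omega$, let
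\[
C(x,\omega)=x+\tfrac{\omega}{2}\,\ind\{|x-1|\le\tfrac12\}.
\]
This operator is unbiased with $\beta=2$, and $|C(x,\omega)-1|\le\max\{1,|x-1|\}$. Once $\eta_k\le\min_iW_{ii}$, each $z_{i,k+1}$ is a convex combination of $1$, $z_{i,k}$ and the $C(z_{j,k},\omega_{k+1})$. So the run is bounded. If $Z_k\to\one^\top$, then eventually
\[
\bar z_{k+1}-1=(1-\eta_k)(\bar z_k-1)+\frac{\operatorname{tr}L}{2d}\,\theta_k\omega_{k+1}.
\]
Hence $\sum_{k\in I_j}\theta_k\omega_{k+1}\to0$, and Lemma \ref{lem:neg}(2) applies again.

\emph{Condition \eqref{S}.} Use the identity operator, trivial data and $H_k=-h_ku^\top$. Take $h_k=\ind\{\|Y_k\|\le1\}$ in \eqref{unb}, and $h_k=\ind\{N_k\le1\}$ in \eqref{con}. Then $H_k\one=0$, $Z_k=y_ku^\top$ and $\hat Z_k=\hat y_ku^\top$, with
\[
y_{k+1}=y_k-\lambda\theta_ky_k^*+\eta_kh_k .
\]
Here $y_k^*=y_k$ in the first scheme, and $y_k^*=\hat y_{k+1}=(1-\gamma_k)\hat y_k+\gamma_ky_k$ in the second. The first run is bounded because $|1-\lambda\theta_k|\le1$. The second is bounded because \eqref{energy} gives $N_{k+1}\le N_k+2\eta_kh_k$ for large $k$.

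Suppose $y_k\to0$. In the second scheme, \eqref{T} gives $\sum_k\gamma_k=\infty$, so $\hat y_k\to0$. In both schemes, therefore, $y_k^*\to0$ and eventually $h_k=1$. Summation over $I(t,T)$ yields $T+o(1)\le o(1)\big(1+\sum_{k\in I(t,T)}\theta_k\big)$, which is \eqref{S}.
\end{proof}

The remaining examples are easier to describe with operators that depend on the agent and on time. One extra coordinate removes this dependence.

\begin{lem}\label{lem:clock}
Consider a run of \eqref{con} with $\Xi_{k+1}=0$ and deterministic $H_k\to0$, in which agent $i$ uses a $(p,\sigma)$-contractive operator $C_{i,k}$ at step $k$. One can append a deterministic row that tends to zero so that the enlarged run uses a single $(p,\sigma)$-contractive operator and satisfies Assumption \ref{ass} with trivial data.
\end{lem}

\begin{proof}
Choose pairwise distinct $\tau_{i,k}\in(0,2^{-k}\min_{j\le k}\eta_j]$. Set $C((x,\tau),\omega)=(C_{i,k}(x,\omega),\tau)$ if $\tau=\tau_{i,k}$, and $C((x,\tau),\omega)=(x,\tau)$ for all other $\tau$. This operator is $(p,\sigma)$-contractive. Prescribe the new coordinates by
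\[
\hat z^{\rm new}_{i,k}=-\sum_{j\ge k}\gamma_j\tau_{i,j},\qquad z^{\rm new}_{i,k}=\hat z^{\rm new}_{i,k}+\tau_{i,k}.
\]
The first equation of \eqref{con} holds. Define the new row of $H_k$ so that the second holds as well. The new coordinates at times $k$ and $k+1$ are $O(2^{-k}\eta_k)$, so this row is $O(2^{-k})$. Take $\epsilon_k=B_k=\|H_k\|$ for the enlarged matrix $H_k$.
\end{proof}

\begin{prop}\label{prop:sum}
Let $p<\infty$. Suppose a monotone schedule satisfies \eqref{T} and $\sum_k(\eta_kr_k)^p=\infty$. Then there is a run with trivial data and a $(p,\sigma)$-contractive operator that almost surely is bounded and does not reach consensus.
\end{prop}

\begin{proof}
We work in $\mathbb C\times\R\cong\R^3$ and use Lemma \ref{lem:clock}. The complex coordinate keeps the input of the operator large enough to allow rare large errors in the real coordinate.

\emph{Step 1: good indices.} Let $k'\ge k$ be the first index with $\sum_{j=k}^{k'}\gamma_j\ge1/2$. Call $k$ good if $r_{k'}\ge r_k/2$, and bad otherwise. Consider the interval of indices on which $2^{-n-1}r_0<r_k\le2^{-n}r_0$. If $k$ is its first bad index, then $k'$ lies beyond the interval. So the sum of $\gamma_j$ over its bad indices is less than $1/2$. Since $\eta_k^p\le\eta_k\le K\gamma_k$, the sum of $(\eta_kr_k)^p$ over all bad indices is finite.

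We can therefore choose positive $\eps_k\downarrow0$ with
\[
\sum_{k\text{ good}}(\eps_k\eta_kr_k)^p=\infty,\qquad \eps_0\eta_0/\gamma_0\le1/4 .
\]
Put $\varphi_k=\eps_k\eta_k$ and $b_k=\varphi_k/\gamma_k$. Then $b_k$ is nonincreasing and $\varphi_k\le b_k\le1/4$.

\emph{Step 2: the complex coordinate.} This coordinate is transmitted exactly. All agents hold the value $w_k$ and the copy $w_k-v_k$, where
\[
w_0=1,\quad w_{k+1}=e^{\ii\varphi_k}w_k,\qquad v_0=\ii b_0,\quad v_{k+1}=(1-\gamma_k)v_k+w_{k+1}-w_k .
\]
This is \eqref{con} with the direction $(w_k-w_{k+1})/\eta_k$, whose modulus is at most $\eps_k$. By induction, $|v_k|\le1/4$. The numbers $\zeta_k=v_k/(\ii w_k)$ satisfy $\zeta_{k+1}=(1-\gamma_k)e^{-\ii\varphi_k}\zeta_k+(1-e^{-\ii\varphi_k})/\ii$. Hence
\[
\re\zeta_{k+1}\ge(1-\gamma_k)\re\zeta_k-\varphi_k/4+\sin\varphi_k\ge(1-\gamma_k)\re\zeta_k+\gamma_kb_k/2 .
\]
Another induction gives $|v_k|\ge\re\zeta_k\ge b_k/2$.

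\emph{Step 3: the operator.} Let $J_n=\{k:n\le\sum_{j<k}\theta_j<n+1\}$, and put
\[
P_n=\min\Big\{1,\sum_{k\in J_n\text{ good}}(\sigma\theta_kb_k/2)^p\Big\},\qquad P_n'=\frac{P_n}{1+P_0+\dots+P_n}.
\]
Since $\theta_kb_k=\eps_k\eta_kr_k$, we have $\sum_nP_n=\infty$. The Abel--Dini theorem then gives $\sum_nP_n'=\infty$ and $\sum_n(P_n')^2<\infty$. Choose $0\le\pi_k\le(\sigma\theta_kb_k/2)^p$, equal to zero at bad indices, with $\sum_{k\in J_n}\pi_k=P_n'$.

For $\omega$ uniform on $(0,1]$, agent $1$ uses
\[
C_{1,k}((v,x),\omega)=\big(v,\ x+\theta_k^{-1}\ind\{|v|\ge b_k/2,\ \omega\le\pi_k\}\big).
\]
This is $(p,\sigma)$-contractive because $\pi_k^{1/p}/\theta_k\le\sigma b_k/2$. The other agents use the identity. In the real coordinate, the initial data and $H_k$ are zero.

By Step 2, an error occurs exactly when $\chi_k:=\ind\{\omega_{k+1}\le\pi_k\}$ equals one. The $\chi_k$ are independent and $\sum_k\pi_k=\infty$, so almost surely there are infinitely many errors. For each fixed $l\ge0$, the expected number of pairs of distinct errors in blocks at distance $l$ is at most $\sum_nP_n'P_{n+l}'<\infty$. Thus, almost surely, the sum of $\theta_j$ between consecutive errors tends to infinity. We fix such an outcome.

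\emph{Step 4: boundedness.} Apply Lemma \ref{lem:weighted} to the real coordinate alone, with the identity operator and $G_k=0$, so that $M'_{k+1}=0$. An error at step $k$ changes $\hat Z_{k+1}$ by a matrix of norm $1/r_k$, and $Z_{k+1}$ by one of norm at most $2\gamma_k$. By \eqref{equiv}, \eqref{drift} and the triangle inequality,
\[
V_{k+1}\le(1-c\theta_k)V_k+K\chi_k\qquad\text{for large }k .
\]
By Step 3, $V_k$ is bounded and tends to zero along the error times. The average of the real coordinate is constant, so $\{Z_k\}$ is bounded.

\emph{Step 5: failure of consensus.} Let $y_k$ and $\hat y_k$ be the real rows of $Z_k$ and $\hat Z_k$ multiplied by $u$. Then
\[
\hat y_{k+1}=(1-\gamma_k)\hat y_k+\gamma_ky_k+u_1\chi_k/r_k,\qquad y_{k+1}=y_k-\lambda\theta_k\hat y_{k+1}.
\]
Suppose $y_k\to0$, and let $k$ be a late error time. Since $r_k|\hat y_k|\le KV_k$ is small, $\hat y_{k+1}\ge u_1/(2r_k)$. Monotonicity gives $\sum_{j=k+1}^{k'}\gamma_j\le\sum_{j=k}^{k'-1}\gamma_j<1/2$. So for $k\le j\le k'$,
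\[
\hat y_{j+1}\ge\frac{u_1}{4r_k}-\sup_{l>k}|y_l|\ge\frac{u_1}{5r_k}.
\]
As $k$ is good, $\sum_{j=k}^{k'}\theta_j\ge r_k/4$. Therefore $y_k-y_{k'+1}\ge\lambda u_1/20$ at all late error times. This contradicts $y_k\to0$.
\end{proof}

\begin{prop}\label{prop:ratio}
Suppose a monotone schedule has $\inf_kr_k>0$. Then for some $\sigma\in(0,1)$ there is a bounded run with trivial data and a deterministic $(\infty,\sigma)$-contractive operator that does not reach consensus.
\end{prop}

\begin{proof}
Choose $\eps\in(0,1/64]$ such that $a_k:=\eps^2\lambda r_k\le1/4$ for all $k$, and put $h_k=\eps\lambda\theta_k\le1$. Consider the symplectic Euler scheme for a harmonic oscillator in $\mathbb C$:
\[
x_0=\ii,\quad y_0=1,\qquad x_{k+1}=x_k+h_ky_k,\quad y_{k+1}=y_k-h_kx_{k+1}.
\]
Direct substitution shows that step $k$ preserves both $\im(x\bar y)$ and
\[
Q_k(x,y)=|x|^2+|y|^2+h_k\re(x\bar y).
\]
We have $Q_k\ge(|x|^2+|y|^2)/2\ge|x||y|$, and $h_k$ is nonincreasing. So $Q_{k+1}\le(1+h_k-h_{k+1})Q_k$, whence $Q_k(x_k,y_k)\le2e$ and $|x_k|,|y_k|\le4$. Since $\im(x_k\bar y_k)=1$, it follows that $|y_k|\ge1/4$.

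Let $C_{i,k}$ be multiplication by $c_k=a_k/(1-\eps x_k/y_k)$. From $|\eps x_k/y_k|\le1/4$ we get $|c_k/a_k-1|\le1/3$, and so
\[
|c_k-1|^2\le1-\tfrac43a_k+\tfrac{16}9a_k^2\le1-\tfrac12\inf\nolimits_ja_j=:\sigma^2 .
\]
Because $\gamma_kc_k(y_k-\eps x_k)=\eps h_ky_k$, the sequences $Z_k=y_ku^\top$ and $\hat Z_k=\eps x_ku^\top$ solve \eqref{con} with $G_k=0$. They are bounded, and $\|Y_k\|\ge1/4$. Apply Lemma \ref{lem:clock}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
For monotone schedules, \eqref{S} is equivalent to $\eta_k/\theta_k\to0$. By Lemma \ref{lem:neg}(3), the negligibility of $\{\eta_k\}$ is then equivalent to $\eta_k\log k\to0$. Sufficiency in all four parts thus follows from Theorem \ref{thm:main}.

Proposition \ref{prop:basic} gives necessity in (1) and (2), and the first two conditions in (3). The third condition follows from Proposition \ref{prop:sum} if $p<\infty$, and is automatic if $p=\infty$. In (4), Proposition \ref{prop:ratio} forces $r_k\to0$, since an $(\infty,\sigma')$-contractive operator is $(p,\sigma')$-contractive. Then \eqref{T} holds and (3) applies.
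\end{proof}

\section{Methods with Constant Consensus Parameters and Their Convergence Guarantees}\label{sec:app}

\subsection{CHOCO-SGD and BEER}

\begin{assumpt}\label{ass:obj}
In \eqref{DOP}, $f_i(x)=\frac1{n_i}\sum_{l=1}^{n_i}F_{i,l}(x)+\frac\nu2\|x\|^2$ with $\nu\ge0$. Each $F_{i,l}$ is locally Lipschitz and has a conservative field $\D_{i,l}$. All $F_{i,l}$ and $\D_{i,l}$ are definable in one o-minimal structure.
\end{assumpt}

This covers ReLU networks differentiated by backpropagation \cite{BP}. Put
\[
f=\frac1d\sum_if_i,\qquad \D_i(x)=\frac1{n_i}\sum_l\D_{i,l}(x)+\nu x,\qquad \D_f=\conv\Big(\frac1d\sum_i\D_i\Big).
\]
At step $k$, agent $i$ samples $l$ uniformly and independently. It evaluates a fixed measurable selection of $x\mapsto\D_{i,l}(x)+\nu x$ at $z_{i,k}$. Let $\Gamma_k$ collect these vectors, and take deterministic initial data.

With the order of updates used in \cite{ZXL}, CHOCO-SGD is \eqref{con} with $\gamma_k=1$, $\theta_k=\theta\in(0,1]$ and $G_k=\Gamma_k$. BEER uses the same parameters and the tracking direction
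\[
G_0=\Gamma_0,\qquad \hat G_{k+1}=\hat G_k+C(G_k-\hat G_k),\qquad G_{k+1}=G_k-\theta\hat G_{k+1}L+\Gamma_{k+1}-\Gamma_k .
\]
We consider BEER with deterministic operators, for which $p=\infty$.

\subsection{Convergence guarantees}

\begin{theo}\label{thm:app}
Suppose Assumption \ref{ass:obj} holds, $C$ is $(p,\sigma)$-contractive, and $\mu\theta<1-\sigma$. Let $\{\eta_k\}\in\ell^p$ be nonincreasing and nonsummable, with $\eta_k\log k\to0$. Then for both methods, almost surely on $\Omega_b$, every cluster point of $\{Z_k\}$ has the form $z\one^\top$ with $0\in\D_f(z)$, and each $\{f(z_{i,k})\}$ converges. If $\nu>0$ and the fields $\D_{i,l}$ are bounded, then $\Pb(\Omega_b)=1$ for CHOCO-SGD.
\end{theo}

\begin{proof}
Take $\Phi_i=\D_i$, $\psi=f$, $\A=\{z:0\in\D_f(z)\}$ and $H_k=\E_kG_k$. Along solutions of $\dot z\in-\D_f(z)$, we have $\frac{d}{dt}f(z)=-\|\dot z\|^2$ almost everywhere. Together with definability, this gives Assumption \ref{ass}(2). For CHOCO-SGD, parts (1) and (3) hold with $\epsilon_k=0$, by local boundedness of the fields.

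For BEER, $G_k-\Gamma_k$ is $\F_k$-measurable and $(G_k-\Gamma_k)\one=0$. So it remains only to bound $G_k$ on $\Omega_b$. The pair $(G_k,\hat G_k)$ follows \eqref{con} with the bounded increment $\Gamma_{k+1}-\Gamma_k$ in place of the descent term. By \eqref{energy} with $p=\infty$, its energy satisfies $N_{k+1}\le(1-c\theta)N_k+K$ pathwise. Thus $G_kP_\perp$ is bounded, and so is $G_k\one=\Gamma_k\one$. Theorem \ref{thm:main} now gives the first claim for both methods.

For the last claim, $\bar z_{k+1}=(1-\nu\eta_k)\bar z_k+O(\eta_k)$, so $\bar z_k$ has a deterministic bound. Hence $\|G_k\|\le K(1+N_k)$, and \eqref{energy} gives
\[
\|N_{k+1}\|_p\le(1-c\theta+K\eta_k)\|N_k\|_p+K\eta_k .
\]
The factor is eventually at most $1-c\theta/2$, so $\{\|N_k\|_p\}\in\ell^p$. For finite $p$ this gives $\sum_kN_k^p<\infty$ almost surely. For $p=\infty$ it bounds $N_k$ directly.
\end{proof}

On every network, Theorem \ref{thm:app} applies to Top-$k$ with $\theta\le\alpha/4$. It applies to Random-$k$ with $\eta_k=(k+1)^{-s}$, $s\in(0,1]$, whenever $\theta\le\alpha/(2p)$ for some $p\ge2$ with $ps>1$.

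\begin{rmk}[Local updates]
Let $\eta_k=1/(k+1)$ and use Top-$k$. Set $(\theta_k,\gamma_k)=(\alpha/4,1)$ at the steps $k=\lfloor e^{l/\log l}\rfloor$, $l\ge3$, and $(\theta_k,\gamma_k)=(0,0)$ otherwise. The gaps in $t_k$ between communications tend to zero, so \eqref{S} holds and Theorem \ref{thm:main} applies. Only $O(\log k\log\log k)$ of the first $k$ steps involve communication. By Theorem \ref{thm:exact}(2), $O(\log k)$ such steps cannot suffice for all instances of the framework.
\end{rmk}

A restriction on the decay of $\eta_k$ is needed even for Random-$k$. The mechanism is the appearance of power-law tails in random linear recursions, which goes back to Kesten \cite{Kes}.

\begin{prop}
Let all agents use Random-$k$ with a common mask and $\alpha<1$. Let $\nu>0$. Give agent $1$ the two samples $x\mapsto\pm x_1$, and give the other agents the zero sample, so that every $f_i$ equals $\frac\nu2\|x\|^2$. For every $\theta\in(0,1]$ and all sufficiently small $s>0$, CHOCO-SGD with $\eta_k=(k+1)^{-s}$ is almost surely unbounded.
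\end{prop}

\begin{proof}
Let $y_k$ and $\hat y_k$ be the first rows of $Z_k$ and $\hat Z_k$ multiplied by $u$. With independent uniform signs $\xi_k$,
\[
y_{k+1}=(1-\nu\eta_k)y_k-\lambda\theta\hat y_{k+1}-\eta_ku_1\xi_{k+1}.
\]
Here $\hat y_{k+1}=y_k$ if the first coordinate is selected at step $k$, and $\hat y_{k+1}=\hat y_k$ otherwise.

Fix an integer $T\ge4/(\lambda\theta)$ and put $\pi=\alpha(1-\alpha)^{T-1}$. With probability $\pi^j$, the selections among the $jT$ steps starting at $k$ occur exactly at $k,k+T,\dots,k+(j-1)T$. On this event and for large $k$, flipping $\xi_{k+1}$ changes $y_{k+T}$ by at least $\eta_ku_1$. Each later period multiplies this change by $1-\lambda\theta T+o(1)$, which has modulus at least $2$. Consequently
\[
\Pb\big(|y_{k+jT}|\ge2^{j-2}\eta_ku_1\mid\F_k\big)\ge\pi^j/2 .
\]
Take $j=\lceil2s\log_2k\rceil$, with $s$ so small that $4s\log_2(1/\pi)\le1$. Then $2^j\eta_k\to\infty$ and $\pi^j\ge\pi k^{-1/2}$. Along $k=l^2$, the windows are eventually disjoint and the conditional probabilities have infinite sum. The conditional Borel--Cantelli lemma gives $\limsup_k|y_k|=\infty$ almost surely.
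\end{proof}

For $\theta\le\alpha/4$, Theorem \ref{thm:app} shows that Top-$k$ converges almost surely on the same problem with the same step-sizes.

\section{Concluding Remarks}\label{sec:end}

We have replaced the step-size hypotheses of \cite[Theorem 3.14]{ZXL} by necessary and sufficient ones. Unbiased compression perturbs the network average, so $\{\theta_k\}$ must be negligible. Contractive compression preserves the average and permits constant consensus parameters. For monotone schedules, the additional price of controlling only the $p$-th moment of the operator is exactly $\{\eta_k\theta_k/\gamma_k\}\in\ell^p$.

Three limitations remain. For finite $p$, the characterization is restricted to monotone schedules. We have not optimized the constant in \eqref{T}. Finally, as in \cite{ZXL}, the general theorem concerns bounded runs, and we prove boundedness only in the setting of Theorem \ref{thm:app}.

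\begin{thebibliography}{99}\small
\bibitem{Ben} M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.
\bibitem{BHS} M.~Bena\"im, J.~Hofbauer, and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.}, 44:328--348, 2005.
\bibitem{BP} J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.}, 188:19--51, 2021.
\bibitem{DDKL} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20:119--154, 2020.
\bibitem{DMR} T.~T. Doan, S.~T. Maguluri, and J.~Romberg. Convergence rates of distributed gradient methods under random quantization: a stochastic approximation approach. \emph{IEEE Trans. Automat. Control}, 66, 2021.
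\bibitem{Kes} H.~Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.}, 131:207--248, 1973.
\bibitem{KLSJ} A.~Koloskova, T.~Lin, S.~U. Stich, and M.~Jaggi. Decentralized deep learning with arbitrary communication compression. In \emph{ICLR}, 2020.
\bibitem{KSJ} A.~Koloskova, S.~U. Stich, and M.~Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. In \emph{ICML}, 2019.
\bibitem{MS} S.~J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 109:517--522, 1990.
\bibitem{RMHP} A.~Reisizadeh, A.~Mokhtari, H.~Hassani, and R.~Pedarsani. An exact quantized decentralized gradient descent algorithm. \emph{IEEE Trans. Signal Process.}, 67, 2019.
\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.
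\bibitem{WCK} I.-J. Wang, E.~K.~P. Chong, and S.~R. Kulkarni. Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. \emph{Adv. Appl. Probab.}, 28:784--801, 1996.
\bibitem{ZYX} J.~Zhang, K.~You, and L.~Xie. Innovation compression for communication-efficient distributed optimization with linear convergence. arXiv:2105.06697, 2021.
\bibitem{ZXL24} S.~Zhang, N.~Xiao, and X.~Liu. Decentralized stochastic subgradient-based methods for nonsmooth nonconvex optimization. arXiv:2403.11565, 2024.
\bibitem{ZXL} S.~Zhang, N.~Xiao, and X.~Liu. Decentralized stochastic subgradient-type methods with communication compression for nonsmooth nonconvex optimization. arXiv:2607.01755, 2026.
\bibitem{BEER} H.~Zhao, B.~Li, Z.~Li, P.~Richt\'arik, and Y.~Chi. BEER: fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression. In \emph{NeurIPS}, 2022.
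\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:neg}}\label{app:neg}

\begin{proof}
(1) Since $s_j\to\infty$, we have $(\sum_{k\in I_j}a_k^2)^{1/2}\le\mathsf K_j(s_j)$ for large $j$. This proves the first claim.

For the second, replace $\xi_{k+1}$ by $\xi_{k+1}\ind\{b_k\le R\}/R$ for integers $R$, and treat each coordinate separately. We may then assume $|\xi_{k+1}|\le1$. On $I_j$, take a decomposition $a=a'+a''$ that attains $\mathsf K_j(s_j)$. The partial sums of $a'_k\xi_{k+1}$ are bounded by $\sum_k|a_k'|$. By the maximal Azuma--Hoeffding inequality, those of $a''_k\xi_{k+1}$ exceed $\sqrt2s_j\|a''\|$ in modulus with probability at most $2e^{-s_j^2}$. By the Borel--Cantelli lemma, almost surely and for large $j$, every sum over a subinterval of $I_j$ has modulus at most $2\sqrt2\,\mathsf K_j(s_j)$. This gives \eqref{KC}.

(2) The sums $R_j=\sum_{k\in I_j}a_k\xi_{k+1}$ are independent. So $\sum_j\Pb(R_j\ge\eps)<\infty$ for each $\eps>0$. A diagonal choice gives $\eps_j\to0$ for which $\pi_j=\Pb(R_j\ge\eps_j)+2^{-j}$ is summable. For large $j$, define $s_j$ by $e^{-s_j^2}=A\pi_j$. Lemma \ref{lem:ms} yields
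\[
\Pb\big(R_j\ge\mathsf K_j(s_j/\sqrt A)/A\big)\ge\pi_j>\Pb(R_j\ge\eps_j).
\]
Hence $\mathsf K_j(s_j)\le\sqrt A\,\mathsf K_j(s_j/\sqrt A)\le A^{3/2}\eps_j\to0$.

(3) For sufficiency, take $s_j^2=2\log(j+2)$ and $a'=0$. Then
\[
\mathsf K_j(s_j)^2\le4\log(j+2)\max_{k\in I_j}a_k^2/\eta_k\to0 .
\]
For the converse, put $b_k=\eta_k/a_k\le K$ and $v_j=\min_{k\in I_j}a_k^2/\eta_k$. Then $\sum_{k\in I_j}b_k^2\le2/v_j$. Pairing $b$ with a minimizing decomposition gives, for large $j$,
\[
\frac12\le\sum_{k\in I_j}a_kb_k\le\max\Big\{K,\sqrt{2/(s_j^2v_j)}\Big\}\,\mathsf K_j(s_j).
\]
Thus $s_j^2v_j\to0$, and $\sum_je^{-\eps/v_j}<\infty$ for every $\eps>0$. The terms of this series are nonincreasing, so eventually $je^{-\eps/v_j}\le1$. It follows that $v_j\log j\to0$. For $k\in I_{j+1}$, we have $(a_k^2/\eta_k)\log t_k\le v_j\log(j+2)$, which proves the converse.

Finally, a nonincreasing $\{\eta_k\}$ satisfies $k\eta_k\le t_k\le k$. Hence $0\le\eta_k\log k-\eta_k\log t_k\le\eta_k\log(1/\eta_k)\to0$.
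\end{proof}

\subsection{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}

\begin{proof}
(1) Fix $T>0$. For large $n$, write $I(t_n-T,T)=\{n^-,\dots,n-1\}$. Iterating the recursion gives
\[
x_n\le\exp\Big(-c\sum_{k=n^-}^{n-1}\theta_k\Big)x_{n^-}+KT+\sum_{k=n^-}^{n-1}U_{k+1}\prod_{j=k+1}^{n-1}(1-c\theta_j).
\]
The products lie in $[0,1]$ and are nondecreasing in $k$. Summation by parts bounds the last sum by $\max_{n^-\le l<n}|\sum_{k=l}^{n-1}U_{k+1}|$, which tends to zero by \eqref{KC}. By \eqref{S}, we obtain $x_n\le o(1)x_{n^-}+KT+o(1)$. Since $n^-<n$, induction shows that $\{x_n\}$ is bounded. Then $\limsup_nx_n\le KT$, and $T$ is arbitrary.

(2) Convexity gives $x_{k+1}^p\le(1-g_k)x_k^p+g_k^{1-p}e_k^p$. The weights $w_k=r_k^pg_k^{p-1}$ are nonincreasing, so
\[
w_{k+1}x_{k+1}^p\le w_kx_k^p-(r_kg_kx_k)^p+(r_ke_k)^p .
\]
Summing over $k$ proves the claim.

(3) Let $b\ge1$ be a constant to be chosen. If $x\le bq$, the expectation is at most $(b+K)^pq^p$. If $x>bq$, put $v=x-cq>0$. Taylor's formula gives, with $K_p$ depending only on $p$,
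\[
|v+M|^p\le v^p+pv^{p-1}M+K_p(v^{p-2}M^2+|M|^p).
\]
Take expectations, and use $v^p\le x^p-cqx^{p-1}$ and $q<x/b$. We get
\[
\E|v+M|^p\le x^p-qx^{p-1}\big(c-K_p(K^2+K^p)/b\big).
\]
This is at most $x^p$ when $b$ is large enough.
\end{proof}

\end{document}
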